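# The cost of a discontinuity for block threshold rules in an arbitrary orthonormal basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density estimators on the circle that divide an orthonormal basis of the mean-zero functions into blocks and shrink each empirical block by a nondecreasing function of its norm. The basis, blocks and shrinkage functions are arbitrary, but are chosen independently of the data. Suppose that such a rule has risk of order $(\lambda/n)^{2s/(1+2s)}$ over balls of $B_{s,2,\infty}$ for every $s\in(s_0,s_1)$, where $1\le\lambda\le\log n$. We prove that its maximum risk over step densities with $\tau$ jumps is at least of order $\tau(\log n)^2/(\lambda n)$, provided $2\le\tau\le n^\gamma$ with $\gamma<1/(1+2s_0)$. A randomly shifted multiwavelet rule attains the bound for every such $\lambda$. Hence the largest number of discontinuities that a rule adapting without logarithmic loss can tolerate has exact order $n^{1/(1+2s)}/(\log n)^2$. For adaptive rules of this form, no change of basis removes the known logarithmic loss over Besov balls with $p<2$ either. Orthogonality is essential to the first bound: averaging over shifts and block partitions retains adaptivity and lowers the cost of a jump to order $(\log n)/n$.

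*Key words and phrases.* Adaptivity, block thresholding, density estimation, discontinuity, lower bound, orthonormal basis.

## 1. Introduction

Term-by-term wavelet thresholding estimates a density of unknown smoothness $s$ with mean integrated squared error of order $(n^{-1}\log n)^{2s/(1+2s)}$. Hall, Kerkyacharian and Picard (1998), hereafter HKP, showed that the logarithm disappears when coefficients are kept or discarded in blocks. They also showed that the improved rate survives the addition of a piecewise polynomial with $n^{1/(2N+1)+o(1)}$ discontinuities, where $N>s$ is the order of the kernel or wavelet. As far as rates are concerned, they saw no drawback in blocking.

How many discontinuities can the method tolerate? With the usual blocks there is an evident obstacle, since a jump causes a whole block to be retained at each of about $\log n$ levels. This could be a defect of one particular design. One might group coefficients across levels, so that those affected by a jump share few blocks. One might also use unequal blocks, other shrinkage functions, or a basis unrelated to wavelets.

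We show that none of these changes helps, as long as the blocks are orthogonal and the design does not depend on the data. A rule that adapts without logarithmic loss on an interval of smoothness must pay order $(\log n)^2/n$ per jump, for a polynomial range of numbers of jumps. Accepting a penalty $\lambda\le\log n$ on smooth densities reduces this cost by the factor $\lambda$ and no more. Within this class of rules, the logarithm can be moved between the smooth part and the jumps, but it cannot be removed from both. An average of block rules does remove it from both.

The closest earlier results concern a prescribed wavelet basis. Cai (1999, 2002) studied block length and threshold level in regression, and Chicken and Cai (2005) used blocks of length $\log n$ for densities. Cai (2008) proved in the Gaussian sequence model that adaptation without loss requires pooling order $\log n$ coefficients. Our Proposition 5.1 is a basis-free counterpart of that result for block rules, and it uses the same superefficiency principle [see also Brown and Low (1996)]. Lower bounds valid in every orthonormal system, including bounds for approximating indicators of intervals, go back to Kashin (1985, 2001). Our use of random signs follows Kashin (1985) and Donoho (1993). Those bounds concern individual coefficients. The main new step here, Proposition 5.2, converts the pooling needed for smooth densities into a lower bound for jumps, whatever the shape of the blocks.

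Sections 2 and 3 define the estimators and function classes. Section 4 states and discusses the results, and Section 5 contains the proofs.

## 2. Block rules

**2.1. Summary.** Section 2.2 defines the rules to which the lower bounds apply, and Section 2.3 those that attain them. Throughout, $X_1,\dots,X_n$ are independent with density $f$ on the circle $\mathbb T=[0,1)$, and $n$ is sufficiently large. We write $\|\cdot\|$ for the $L_2$ norm and $H$ for the space of square-integrable functions with integral zero. The risk of $\hat f$ is $\mathcal R(\hat f,f)=E\|\hat f-f\|^2$.

**2.2. General block rules.** Take finitely many mutually orthogonal subspaces $H_b\subset H$, called *blocks*, with finite dimensions $d_b$ and projections $P_b$. If $e_1,\dots,e_{d_b}$ is an orthonormal basis of $H_b$, then

$$Y_b=\sum_{k=1}^{d_b}\Big\{n^{-1}\sum_{m=1}^n e_k(X_m)\Big\}e_k$$

is unbiased for $P_bf$. A *block rule* is an estimator

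$$\hat f=1+\sum_b w_b(\|Y_b\|)\,Y_b,\tag{2.1}$$

where each $w_b:[0,\infty)\to[0,1]$ is nondecreasing. The system $(H_b,w_b)$ may depend on $n$ in any way. It may also be drawn at random, independently of the sample, in which case the risk includes the expectation over the draw.

The periodized wavelet estimator of HKP has this form, with $w_b(r)=I(r^2>cd_b/n)$. So do blockwise James–Stein rules, and term-by-term hard and soft thresholding with prescribed thresholds.

**2.3. Multiwavelet rules.** Fix an integer $N\ge1$. For an arc $I$, let $W_I$ consist of the functions supported on $I$ that are polynomials of degree less than $N$ on each half of $I$ and are orthogonal to all such polynomials on $I$. These are the $N$-dimensional multiwavelet spaces of Alpert (1993). Write $\beta_I(g)$ for the projection of $g$ on $W_I$.

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$, and let $\mathcal D_j^U$ be its translate by a uniform random variable $U$. Let $\Pi_j$ be the projection on piecewise polynomials of degree less than $N$ over $\mathcal D_j^U$. Then $\Pi_{j+1}g-\Pi_jg=\sum_{I\in\mathcal D_j^U}\beta_I(g)$.

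Choose $l=2^{j_0}$ with $1\le l\le\log n$, and define $R$ by $2^R\le n/\log n<2^{R+1}$. For $j_0\le j<R$, partition $\mathcal D_j^U$ into sets $B$ of $l$ arcs, independently of the sample. Consecutive arcs may be used, but any partition is allowed. The rule $\hat f_l$ keeps the mean-zero part of the range of $\Pi_{j_0}$ with weight one. It keeps the block $\bigoplus_{I\in B}W_I$ if

$$\|Y_B\|^2>t=c_*n^{-1}\log n,$$

and discards it otherwise. The constant $c_*\ge1$ is sufficiently large, depending only on $N$ and the bound $A$ introduced below.

Let $l_n$ be the largest power of two not exceeding $\log n$. When $l=l_n$ and the partitions are uniformly random and independent of $U$, define

$$\bar f=E(\hat f_{l_n}\mid X_1,\dots,X_n).\tag{2.2}$$

This is a nonrandomized average of block rules.

## 3. Function classes

**3.1. Besov balls.** Fix $A>1$ and $M>0$. For $0<s<N$ and $0<p\le2$, put

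$$\|g\|_{s,p}=\|g\|_p+\sup_{0<h\le1}h^{-s}\|\Delta_h^Ng\|_p,$$

where $\Delta_h^N$ is the $N$th difference. This is a (quasi-)norm of $B_{s,p,\infty}(\mathbb T)$. Let $F_{s,p}$ be the set of densities $f\le A$ with $\|f-1\|_{s,p}\le M$. Whitney's theorem gives, for every value of $U$,

$$\|g-\Pi_jg\|_p\le C2^{-js}\|g\|_{s,p},\qquad1\le p\le2;\tag{3.1}$$

see DeVore and Lorentz (1993), Chapters 6 and 12.

For the lower bounds, take a $C^N$ orthonormal wavelet $\psi^*$ supported in some interval $[0,2^m]$ [Daubechies (1992)], and put $\psi(x)=2^{m/2}\psi^*(2^mx)$. For $I=[k2^{-j},(k+1)2^{-j})$, let $\psi_I(x)=2^{j/2}\psi(2^jx-k)$. The $\psi_I$ are orthonormal in $H$, and $\psi_I$ vanishes outside $I$. If $g=\sum_{I\in\mathcal D_j}c_I\psi_I$, then

$$\|g\|_{s,p}\le C_12^{j(s+1/2-1/p)}\Big(\sum|c_I|^p\Big)^{1/p},\qquad\|g\|_\infty\le C_12^{j/2}\max|c_I|,\tag{3.2}$$

with $C_1$ independent of $s$ and $j$. For the first bound, estimate $\Delta_h^Ng$ through $g^{(N)}$ when $h\le2^{-j}$, and through $g$ otherwise.

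**3.2. Discontinuities.** Let $V_{s,\tau}$ be the set of densities $f=1+f_1+f_2\le A$, where $\|f_1\|_{s,2}\le M$ and $f_2$ is a piecewise polynomial of degree less than $N$ with at most $\tau$ knots. This is the periodic analogue of the class in Theorem 4.1 of HKP. Let $S_\tau$ be the set of piecewise constant densities with at most $\tau$ knots and values in $[\frac12,A]$. Then $S_\tau\subset V_{s,\tau}$ for every $s$.

## 4. The limits of block thresholding

**4.1. Main results.** Let $0<s_0<s_1\le N$. A sequence of estimators *has penalty $\lambda=\lambda_n$ on $(s_0,s_1)$* if

$$\sup_{f\in F_{s,2}}\mathcal R(\hat f,f)=O\{(\lambda/n)^{2s/(1+2s)}\}\quad\text{for each }s\in(s_0,s_1).\tag{4.1}$$

No uniformity in $s$ is required. Penalty 1 is adaptivity in the sense of Remark 4.5 of HKP.

**Theorem 4.1.** *Suppose that a sequence of block rules has penalty $\lambda$ on $(s_0,s_1)$, where $1\le\lambda\le\log n$. Let $\gamma<1/(1+2s_0)$. Then there is $c>0$ such that, for all large $n$ and all $2\le\tau\le n^\gamma$,*

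$$\sup_{f\in S_\tau}\mathcal R(\hat f,f)\ge c\,\frac{\tau(\log n)^2}{\lambda n}.$$

The next result shows that this order is attained throughout the range of $\lambda$.

**Theorem 4.2.** *Let $0<s<N$ and $\lambda=(\log n)/l$. For all $\tau\ge1$,*

$$\sup_{f\in V_{s,\tau}}\mathcal R(\hat f_l,f)\le C\Big\{\Big(\frac\lambda n\Big)^{2s/(1+2s)}+\frac{\tau(\log n)^2}{\lambda n}\Big\},$$

*where $C$ does not depend on $n$, $l$ or $\tau$. Over $S_\tau$ the first term may be omitted. If $l=l_n$, the bounds also hold for each fixed value of $U$.*

**Corollary 4.1.** *Let $s\in(s_0,s_1)$ and $\tau_n\ge2$. A sequence of block rules with penalty 1 on $(s_0,s_1)$ and maximum risk $O(n^{-2s/(1+2s)})$ over $V_{s,\tau_n}$ exists if and only if*

$$\tau_n=O\{n^{1/(1+2s)}(\log n)^{-2}\}.$$

Sufficiency follows from Theorem 4.2 with $l=l_n$. For necessity, apply Theorem 4.1 with $\gamma=1/(1+2s)$ and $\tau=\min(\tau_n,\lfloor n^\gamma\rfloor)$.

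HKP also consider perturbations from Besov balls with $p<2$. Over such a ball itself, a logarithmic loss is unavoidable for any block rule that is polynomially more accurate at the uniform density.

**Theorem 4.3.** *Let $0<p<2$ and $0<s<N$. Suppose that a sequence of block rules satisfies $\mathcal R(\hat f,1)=O(n^{-\rho})$ for some $\rho>2s/(1+2s)$. Then, for some $c>0$ and all large $n$,*

$$\sup_{f\in F_{s,p}}\mathcal R(\hat f,f)\ge c\,n^{-2s/(1+2s)}(\log n)^{(2/p-1)/(1+2s)}.$$

*If $p\ge1$ and $s>1/p-1/2$, then $\hat f_{l_n}$ attains this order.*

Finally, averaging escapes the bound of Theorem 4.1.

**Theorem 4.4.** *For $0<s<N$ there is a constant $C$ such that, for all $\tau\ge1$,*

$$\sup_{f\in V_{s,\tau}}\mathcal R(\bar f,f)\le C\{n^{-2s/(1+2s)}+\tau n^{-1}\log n\}.$$

**4.2. Discussion.**

**Remark 4.1.** *Exchanging one logarithm for another.* Write the cost per jump as $\mu n^{-1}\log n$. In the range of Theorem 4.1, the best attainable pairs satisfy $\lambda\mu\asymp\log n$. Term-by-term thresholding lies at one end of this curve and blocks of length $\log n$ at the other. Consecutive blocks in a randomly shifted multiwavelet basis are optimal, up to constants, all along it.

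**Remark 4.2.** *Comparison with HKP.* Corollary 4.1 raises the exponent of the admissible number of discontinuities from $1/(1+2N)$ to $1/(1+2s)$ and determines the logarithmic factor. The restriction $s>\frac12$ is not needed. The lower bound applies even to a rule designed with knowledge of $\tau$.

**Remark 4.3.** *The random shift.* A block whose signal is close to the threshold may cost order $t$, however short it is. Charging this at every level gives $(\log n)^2/n$ per jump, as does the oracle inequality of Donoho and Johnstone (1994). Lemma 5.4 shows that after a random shift the expected total charge is only $O(t)$ per jump.

**Remark 4.4.** *Averaging.* A cost of order $(\log n)/n$ per knot is familiar from penalized selection of partitions [Barron, Birgé and Massart (1999)], and averaging over shifts is due to Coifman and Donoho (1995). The point of Theorem 4.4 is that averaging changes the order of the risk. Each partition makes a jump retain about $\log n$ irrelevant coefficients per level. Different partitions retain different ones, and averaging dilutes their noise.

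**Remark 4.5.** *Scope.* The lower bounds concern rules of the form (2.1). They do not cover data-driven thresholds or block lengths [Cai and Zhou (2009)], overlapping neighborhoods [Cai and Silverman (2001)], or the convolution kernel estimator of HKP, whose components are not orthogonal. The estimator $\bar f$ is itself an integral of separately thresholded projections, so Theorem 4.1 cannot extend to all nonorthogonal decompositions.

## 5. Proofs of the theorems

**5.1. Summary.** Sections 5.2–5.5 prove the lower bounds. There we add one-dimensional blocks with $w_b\equiv0$, so that $H=\bigoplus_bH_b$. We abbreviate $\mathcal R(\hat f,f)$ to $\mathcal R(f)$, and until Section 5.5 we take the rule to be nonrandomized. Then

$$\mathcal R(f)=\sum_br_b(f),\qquad r_b(f)=E\|w_b(\|Y_b\|)Y_b-P_bf\|^2.$$

The share of level $j$ held by block $b$ is $q_{bj}=\sum_{I\in\mathcal D_j}\|P_b\psi_I\|^2$. By Parseval's identity and Bessel's inequality,

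$$\sum_bq_{bj}=2^j,\qquad\sum_jq_{bj}\le d_b.\tag{5.1}$$

Section 5.3 shows that adaptivity forces most of a level to be held in large shares. By (5.1), a block can hold large shares of many levels only if its dimension is correspondingly large. Section 5.4 shows that jumps make the rule pay for that dimension. Sections 5.6 and 5.7 prove the upper bounds. The letters $c$ and $C$ denote positive constants that may change from line to line.

**5.2. The risk of a single block.** Arbitrary basis functions need not have moments beyond the second, so the following lemmas use no normal approximation.

**Lemma 5.1.** *Let $Y$ be a random vector with mean $\theta$ and $v=E\|Y-\theta\|^2<\infty$. Let $w$ be nondecreasing with values in $[0,1]$, and put $r=E\|w(\|Y\|)Y-\theta\|^2$. Then:*

(a) $r\ge\min(\|\theta\|^2,v)/64$;

(b) *if $w(T)\le\frac14$ and $\|\theta\|\le T/2$, then $r\ge\|\theta\|^2/128$.*

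*Proof.* Put $W=w(\|Y\|)$ and $G=WY$, and let primes denote an independent copy. We have

$$\langle G-G',Y-Y'\rangle=\tfrac12(W+W')\|Y-Y'\|^2+\tfrac12(W-W')(\|Y\|^2-\|Y'\|^2).$$

The last term is nonnegative, so $\|G-G'\|\ge\frac12W'\|Y-Y'\|$. Hence

$$2r\ge E\|G-G'\|^2\ge\tfrac14v\,EW^2.$$

If $\|EG\|\le\|\theta\|/2$, then $r\ge\|\theta\|^2/4$. Otherwise the Cauchy–Schwarz inequality gives $EW^2\ge\|\theta\|^2/\{4(\|\theta\|^2+v)\}$. This proves (a).

Part (b) follows from (a) if $v\ge\|\theta\|^2/2$. If not, then $\|Y\|\le2\|\theta\|\le T$ with probability at least $\frac12$. On that event $\|G\|\le\|\theta\|/2$, so $r\ge\|\theta\|^2/8$. ∎

If $f\ge\frac12$, every unit vector $e\in H$ has $\operatorname{var}e(X_1)=\min_a\int(e-a)^2f\ge\frac12$. Therefore

$$r_b(f)\ge\tfrac1{64}\min\{\|P_bf\|^2,d_b/(2n)\}\qquad\text{when }\tfrac12\le f\le A.\tag{5.2}$$

**Lemma 5.2.** *Let $S=n^{-1/2}\sum_{m=1}^n\zeta_m$, where the $\zeta_m$ are independent and identically distributed with mean 0 and variance 1. There is an absolute constant $C_0$ such that*

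$$E(S^2;|S|\ge x)\ge e^{-C_0x^2},\qquad1\le x\le n^{1/2}/8.$$

*Proof.* It suffices to bound $E\Phi(S)$ from below, where $\Phi(z)=(|z|-x)_+^2$. Let $m$ be the power of two with $32x^2\le m<64x^2$. Let $U_1,\dots,U_m$ be sums of disjoint groups of $\lfloor n/m\rfloor$ terms of $S$. Then $EU_1^2\ge1/(2m)$, and Jensen's inequality gives

$$E\Phi(S)\ge E\Phi(U_1+\dots+U_k),\qquad k\le m.$$

Changing signs if necessary, assume that $E(U_1^2;U_1>0)\ge1/(4m)$. Since $(2x/m)^2\le1/(8m)$, it follows that $E(U_1^2;U_1\ge2x/m)\ge1/(8m)$.

If $E(U_1^2;U_1\ge2x)\ge1/(16m)$, take $k=1$ to obtain $E\Phi(S)\ge1/(64m)$. Otherwise, because $2+4+\dots+m<2m$, some $k\in\{2,4,\dots,m\}$ satisfies

$$E(U_1^2;\,2x/k\le U_1<4x/k)\ge k/(32m^2).$$

For this $k$ we have $P(U_1\ge2x/k)\ge(k/m)^3/16$. Requiring all of $U_1,\dots,U_k$ to be at least $2x/k$ gives

$$E\Phi(S)\ge x^2\{(k/m)^3/16\}^k\ge16^{-m}e^{-3m/e}.$$

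In both cases the result follows from $m<64x^2$. ∎

Fix $\varepsilon\in(0,1]$ and put $T^2=\varepsilon n^{-1}\log n$. Call a block *strict* if $w_b(T)\le\frac14$, and *lax* otherwise. Applying Lemma 5.2 to one coordinate of a lax block gives $r_b(1)\ge n^{-1-C_0\varepsilon}/16$. The number of lax blocks is therefore at most

$$\Lambda=16n^{1+C_0\varepsilon}\mathcal R(1).\tag{5.3}$$

Below, the symbols $\xi$ denote independent symmetric signs, independent of everything else.

**Lemma 5.3.** (a) *If $Z\ge0$ and $EZ^2\le zEZ/2<\infty$ for some $z>0$, then, for all $\eta>0$,*

$$E(Z;Z\le z)\ge\tfrac12EZ,\qquad E\min(Z,\eta)\ge\tfrac12\min(1,\eta/z)\,EZ.$$

(b) *If $Z=\|\sum\xi_k\theta_k\|^2$ for random vectors $\theta_k$, then $EZ=E\sum\|\theta_k\|^2$ and $EZ^2\le3E(\sum\|\theta_k\|^2)^2$.*

*Proof.* For (a), note that $E(Z;Z>z)\le EZ^2/z$, and that $\min(Z,\eta)\ge\min(1,\eta/z)Z$ when $Z\le z$. For (b), expand and use the Cauchy–Schwarz inequality. ∎

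**5.3. Blocks with small shares.**

**Proposition 5.1.** *Suppose that $g_j=1+a\sum_{I\in\mathcal D_j}\xi_I\psi_I$ is a density for all choices of signs, and put $\ell=T^2/(24a^2)$. Then*

$$\sum_{b:\,q_{bj}<\ell}q_{bj}\le\ell\Lambda+256\,a^{-2}E\mathcal R(g_j).$$

*Proof.* Lax blocks contribute at most $\ell\Lambda$. For a strict block with $q_{bj}<\ell$, put $Z=\|P_bg_j\|^2$. Then $EZ=a^2q_{bj}\le T^2/24$ and $EZ^2\le3(EZ)^2$. Thus Lemma 5.3(a) applies with $z=T^2/4$, and Lemma 5.1(b) gives $Er_b(g_j)\ge a^2q_{bj}/256$. Sum over these blocks. ∎

**5.4. Blocks with large shares.** Let $u$ be the power of $\frac12$ with $\tau/4<1/u\le\tau/2$. For a point $x$ in a dyadic interval $J=[y,y+u)$, put

$$\sigma_x=1_{[y,x)}-u^{-1}(x-y)1_J\in H.$$

Choose independent uniform points $x_k$, one in each of the $1/u$ such intervals, and let

$$g=1+\kappa\sum_k\xi_k\sigma_{x_k},\qquad\kappa=\min(\tfrac12,A-1).$$

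Every realization of $g$ belongs to $S_\tau$.

**Proposition 5.2.** *Let $\ell>0$, and let $\mathcal J$ be a set of levels satisfying $\max(1,\ell)/u\le2^j\le n/\ell$. Then*

$$\sum_{j\in\mathcal J}2^{-j}\sum_{b:\,q_{bj}\ge\ell}q_{bj}\le C\,\frac{nu}{\ell}\,E\mathcal R(g),$$

*where $C$ depends only on $\psi$ and $A$.*

*Proof.* Fix $b$ and put

$$F(x)=P_b\sigma_x,\qquad\eta=d_b/n,\qquad\rho_b=\int_0^1\min(\|F(x)\|^2,\eta)\,dx.$$

We first bound the risk of the block. Use (5.2), and then Lemma 5.3 conditionally on the $x_k$, to obtain

$$Er_b(g)\ge cE\min\Big(\sum_k\|F(x_k)\|^2,\eta\Big)\ge cE\min(Z,\eta),$$

where $Z=\sum_k\min(\|F(x_k)\|^2,\eta)$. Here $EZ=\rho_b/u$, and independence gives $EZ^2\le(EZ+\eta)EZ$. Lemma 5.3(a), with $z=2(EZ+\eta)$, now yields

$$Er_b(g)\ge c\min(\rho_b/u,\eta).\tag{5.4}$$

Next we bound the shares of the block. Let $I$ be dyadic with $|I|\le u$. Since $\int\psi_I=0$,

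$$\psi_I=-\int_I\psi_I'(x)\sigma_x\,dx.$$

Moreover, $\|F(x)-F(x')\|^2\le|x-x'|$ for $x,x'\in I$. We claim that

$$\|P_b\psi_I\|^2\le C|I|^{-2}\int_I\min(\|F(x)\|^2,|I|)\,dx.\tag{5.5}$$

If $\|F\|^2\ge|I|$ throughout $I$, this holds because $\|P_b\psi_I\|\le1$. Otherwise $\|F\|^2\le4|I|$ throughout $I$, so the minimum is at least $\|F\|^2/4$. In that case (5.5) follows from the representation of $\psi_I$ and the Cauchy–Schwarz inequality, since $\|\psi_I'\|^2=|I|^{-2}\|\psi'\|^2$.

Sum (5.5) over $I\in\mathcal D_j$, using $\min(z,|I|)\le\max(1,|I|/\eta)\min(z,\eta)$. The result is

$$2^{-j}q_{bj}\le C(2^j+n/d_b)\rho_b.$$

Put $Q_b=\sum_{j\in\mathcal J}2^{-j}q_{bj}I(q_{bj}\ge\ell)$. By (5.1), this sum has at most $d_b/\ell$ nonzero terms. Also $\sum_{j\in\mathcal J}2^j\le2n/\ell$. Hence $Q_b\le Cn\rho_b/\ell$.

On the other hand, $2^{-j}\le u/\ell$ and (5.1) give $Q_b\le ud_b/\ell=nu\eta/\ell$. Therefore

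$$Q_b\le C(nu/\ell)\min(\rho_b/u,\eta).$$

Compare this with (5.4) and sum over $b$. ∎

**5.5. Completion of the lower bounds.**

*Proof of Theorem 4.1.* Under the conditions of the two propositions, (5.1) gives

$$|\mathcal J|\le\sum_{j\in\mathcal J}2^{-j}\{\ell\Lambda+256a^{-2}E\mathcal R(g_j)\}+C\frac{nu}\ell E\mathcal R(g).\tag{5.6}$$

By (5.3), the right-hand side is linear in the risk function. So for any fixed $a$, $\varepsilon$ and $\mathcal J$, inequality (5.6) holds for randomized rules as well.

Choose $s_0<s'<s''<s^*<s_1$ with $\gamma<1/(1+2s'')$. Choose $\varepsilon$ so that

$$C_0\varepsilon<(1+2s'')^{-1}-(1+2s^*)^{-1}.$$

For each integer $D$, consider the set of $s\in[s',s'']$ for which (4.1) holds with constant $D$ for all $n\ge D$. These sets cover $[s',s'']$, so one of them has positive outer measure. Call it $\mathcal E$, and fix the corresponding $D$.

Put $a^2=K\lambda/n$, where the constant $K\ge\max(1,M^2/C_1^2)$ is chosen below. Then

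$$\ell=\frac{\varepsilon\log n}{24K\lambda}\le\log n.$$

Let $j(s)$ be the largest integer $j$ with $C_1a2^{j(s+1/2)}\le M$, and let $\mathcal J=\{j(s):s\in\mathcal E\}$. Each value of $j(s)$ is taken on a subinterval of $[s',s'']$ of length $O(1/\log n)$. Hence $|\mathcal J|\ge c\log n$. For $j\in\mathcal J$,

$$n^{1/(1+2s'')-o(1)}\le2^j\le n^{1/(1+2s')},$$

so the condition of Proposition 5.2 holds for large $n$.

Let $s\in\mathcal E$ and $j=j(s)$. By (3.2), $g_j$ is uniformly close to 1 and belongs to $F_{s,2}$. The maximality of $j(s)$ then gives

$$2^{-j}a^{-2}\mathcal R(g_j)\le\frac DK\,2^{-j}\Big(\frac n\lambda\Big)^{1/(1+2s)}\le\frac{2D}K\Big(\frac{C_1^2K}{M^2}\Big)^{1/(1+2s')}.$$

Fix $K$ so large that this is at most $1/1024$. Applying (4.1) at $s^*$ to the uniform density gives

$$2^{-j}\ell\Lambda\le n^{C_0\varepsilon+1/(1+2s^*)-1/(1+2s'')+o(1)}\to0.$$

The sum in (5.6) is thus eventually at most $|\mathcal J|/2$. Consequently

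$$E\mathcal R(g)\ge c\,\frac{\ell\log n}{nu}\ge c\,\frac{\tau(\log n)^2}{\lambda n}.\qquad∎$$

*Proof of the lower bound in Theorem 4.3.* Choose $\varepsilon$ with $C_0\varepsilon<\rho-2s/(1+2s)$. Put $a^2=T^2/48$, and let $L$ be the power of two with $\log n\le L<2\log n$. Let $j$ be the largest integer with $C_1a2^{j(s+1/2)}L^{-1/p}\le M$. Then

$$2^j\asymp\{n(\log n)^{2/p-1}\}^{1/(1+2s)}.$$

Divide $\mathcal D_j$ into groups of $L$ intervals, and select one interval $I_k$ uniformly and independently from each group. By (3.2), for large $n$ the function $f=1+a\sum_k\xi_k\psi_{I_k}$ belongs to $F_{s,p}$ and exceeds $\frac12$.

Consider first a nonrandomized rule. For $Z=\|P_bf\|^2$, Lemma 5.3(b) and independence give

$$EZ=\mu_b:=a^2q_{bj}/L,\qquad EZ^2\le3\mu_b(\mu_b+a^2).$$

If $q_{bj}<L$ and the block is strict, then Lemma 5.3(a) with $z=T^2/4$ and Lemma 5.1(b) give $Er_b(f)\ge c\mu_b$. If $q_{bj}\ge L$, the same conclusion follows from Lemma 5.3(a) with $z=12\mu_b$ and from (5.2), because $\mu_b\le d_b/(2n)$. The remaining blocks have total share at most $L\Lambda$. Hence

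$$E\mathcal R(f)\ge c\,(a^2/L)(2^j-L\Lambda).$$

By linearity this also holds for randomized rules. Since $L\Lambda=o(2^j)$ and $a^2/L\asymp1/n$, the result follows. ∎

**5.6. Piecewise polynomials under a random shift.**

**Lemma 5.4.** *Let $g$ be a piecewise polynomial of degree less than $N$ with at most $\tau$ knots. For $v>0$, put $\phi_v(z)=zI(z\le v)$. Then*

$$\sum_{j\ge0}2^j\int_{\mathbb T}\phi_v\big(\|\beta_{[x,x+2^{-j})}(g)\|^2\big)\,dx\le C\tau v,$$

*where $C$ depends only on $N$.*

*Proof.* Write $h=2^{-j}$. Call a gap between consecutive knots *short* if its length is at most $h$, and let $\delta_h$ be the total length of the short gaps. A gap of length $\delta$ contributes $\sum_{h\ge\delta}\delta/h\le2$ to $\sum_h\delta_h/h$, so this sum is at most $2\tau$. The set of $x$ for which one of $x$, $x+h/2$, $x+h$ is a knot or lies in a short gap has measure at most $3\delta_h$. These values of $x$ contribute at most $6\tau v$ in all.

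A *cluster* at scale $h$ is a maximal run of knots joined by short gaps. For each remaining $x$, either $[x,x+h)$ contains no knot, and then the coefficient vanishes, or it contains exactly one whole cluster, which lies inside one of its halves. Clusters at different scales are nested or disjoint, so there are at most $2\tau$ distinct clusters. It suffices to show that each contributes $O(v)$.

Fix a cluster and a knot $y$ in it, and lift to the real line. Subtract from $g$ the polynomial that represents it just to the left of the cluster. This does not change the coefficients in question. Integrating $N$ times from the left gives a function $G$ that vanishes on the gap to the left and equals a polynomial $Q$ of degree less than $2N$ on the gap to the right. The polynomial $Q$ does not depend on $x$ or $h$. We claim that

$$\|\beta_{[x,x+h)}(g)\|\asymp h^{1/2-N}\sum_{k<N}h^k|Q^{(k)}(z)|,\tag{5.7}$$

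where $z=x$ if the cluster is in the left half and $z=x+h$ if it is in the right half.

By integration by parts, the projection of $G^{(N)}$ on polynomials of degree less than $N$ over an interval is the $N$th derivative of the Hermite interpolant of $G$. This is the polynomial of degree less than $2N$ that matches $G,\dots,G^{(N-1)}$ at both endpoints.

Suppose that the cluster is in the right half. The interpolation data vanish at $x$ and $x+h/2$, so the coefficient is a linear function of $(Q^{(k)}(x+h))_{k<N}$. This function is injective. Indeed, if the coefficient vanishes, the interpolant over the whole arc has zero $N$th derivative on the left half and a zero of order $N$ at $x$, so it is identically zero. Equivalence of norms and scaling give (5.7). For the left half, apply the same argument to $G-Q$.

Now put $\nu(h)=\max_{k<2N}h^{k-N+1/2}|Q^{(k)}(y)|$. We may assume $Q\ne0$. Since $|z-y|\le h$, the norm in (5.7) lies between $ch^{1/2-N}|Q(z)|$ and $C\nu(h)$. Remez's inequality states that, on any interval $J$, the set where $|Q|\le\eta\sup_J|Q|$ has measure at most $4|J|\eta^{1/(2N-1)}$. Applying it on $[y-h,y+h]$ shows that the cluster contributes, at scale $h$, at most

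$$Cv\min\big\{\nu(h)^2/v,\ (v^{1/2}/\nu(h))^{1/(2N-1)}\big\}.$$

At each scale, $\nu(h)$ equals one of the $2N$ terms in its definition. Each nonzero term is a geometric sequence in $j$, with ratio at least $2^{1/2}$ or at most $2^{-1/2}$. The displayed bound therefore sums over $j$ to at most $Cv$. ∎

**5.7. The upper bounds.**

*Proof of Theorem 4.2.* Condition on $U$ and the partitions. Write $\beta_I=\beta_I(f)$, let $Y_I$ be its empirical version, and put $Z_I=Y_I-\beta_I$. A subscript $B$ denotes the sum over $I\in B$. Sums over $I$ or $B$ run through levels $j_0\le j<R$. Call an arc *singular* if it contains a knot of $f_2$. There are at most $\tau$ singular arcs per level.

The linear part of the estimator has variance at most $ANl/n$. Treating singular and other arcs separately, and using (3.1), gives

$$\|f-\Pi_Rf\|^2\le C2^{-2Rs}\|f_1\|_{s,2}^2+A^2\tau2^{-R}.\tag{5.8}$$

Both contributions are within the bounds of Theorems 4.2 and 4.4.

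A unit vector $e$ in a block satisfies $\|e\|_\infty\le C(n/\log n)^{1/2}$ and $\operatorname{var}e(X_1)\le A$. Apply Bernstein's inequality over a $\frac12$-net of the unit sphere with at most $5^{Nl}$ points. For sufficiently large $c_*$ this gives

$$P(\|Z_B\|^2>t/4)\le5^{Nl}\exp\Big\{-\frac{c_*\log n}{32(A+Cc_*^{1/2})}\Big\}\le n^{-3}.$$

For the block $B$ containing $I$, define four indicators:

- $\chi_I$ indicates that $B$ is retained;
- $\chi_I^*$ indicates that $\|Z_B\|^2>t/4$;
- $\chi_I'$ indicates that $\|\beta_B(f_1)\|^2>t/4$;
- $\chi_I''$ indicates that $B$ contains a singular arc.

Then $\chi_I\le\chi_I'+\chi_I''+\chi_I^*$. There are at most $n$ arcs, and $\|Z_I\|^2+\|\beta_I\|^2\le Cn$ always. Hence

$$E\sum_I\chi_I^*(\|Z_I\|^2+\|\beta_I\|^2)\le C/n.\tag{5.9}$$

For any weights $w_I\in[0,1]$,

$$\sum_I\|w_IY_I-\beta_I\|^2\le2\sum_Iw_I^2\|Z_I\|^2+2\sum_I(1-w_I)\|\beta_I\|^2.\tag{5.10}$$

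For the present theorem $w_I=\chi_I$. Define

$$\Sigma=\sum_B\min(\|\beta_B(f_1)\|^2,t),\qquad\Gamma=\sum_I\phi_{9t}(\|\beta_I(f_2)\|^2).$$

By (3.1),

$$\Sigma\le C\sum_j\min(2^{-2js},2^jt/l)\le C(\lambda/n)^{2s/(1+2s)}.\tag{5.11}$$

A discarded block with $\|Z_B\|^2\le t/4$ has $\|\beta_B\|\le\frac32t^{1/2}$. For such a block, either $\|\beta_B(f_1)\|\ge\frac32t^{1/2}$ or $\|\beta_B(f_2)\|\le3t^{1/2}$. In the first case its energy is at most $\frac94$ times its term in $\Sigma$. In the second, all its coefficients of $f_2$ are counted in $\Gamma$. Together with (5.9), this gives

$$E\sum_I(1-\chi_I)\|\beta_I\|^2\le C(\Sigma+\Gamma+n^{-1}).\tag{5.12}$$

Next, $E\|Z_I\|^2\le AN/n$, and $\chi_I'$ and $\chi_I''$ do not depend on the sample. Since $l/n\le t$,

$$n^{-1}\sum_I\chi_I'\le4\Sigma,\qquad n^{-1}\sum_I\chi_I''\le\tau lR/n.\tag{5.13}$$

The expectation of (5.10) is therefore at most $C(\Sigma+\Gamma+\tau lR/n)$.

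Lemma 5.4 gives $E_U\Gamma\le C\tau t$, and the stated bound follows. On $S_\tau$ we may take $f_1=0$, which removes $\Sigma$ and the first term in (5.8). For every fixed $U$ we have $\Gamma\le9t\tau R$, which suffices when $l=l_n$. ∎

*Proof of the upper bound in Theorem 4.3.* Take $l=l_n$, $f_1=f-1$ and $f_2=0$ in the preceding argument. The risk is at most $C(\Sigma+n^{-1}\log n)+\|f-\Pi_Rf\|^2$. By (3.1) and equivalence of norms on $W_I$,

$$\sum_{I\in\mathcal D_j^U}\|\beta_I\|^p\le C2^{-j(sp+p/2-1)}.$$

The exponent $sp+p/2-1$ is positive, so

$$\Sigma\le C\sum_j\min\{2^j/n,\ t^{1-p/2}2^{-j(sp+p/2-1)}\}\le Cn^{-2s/(1+2s)}(\log n)^{(2/p-1)/(1+2s)}.$$

Also $\|f-\Pi_Rf\|_\infty\le CA$, whence $\|f-\Pi_Rf\|^2\le C2^{-Rsp}$. This is negligible because $sp>2s/(1+2s)$. ∎

*Proof of Theorem 4.4.* By Jensen's inequality it suffices to treat the estimator averaged over the partitions only. Denote that average by $E_\pi$. Given $U$, the estimator has weights $w_I=E_\pi\chi_I$, and

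$$w_I^2\le3\{E_\pi\chi_I'+(E_\pi\chi_I'')^2+E_\pi\chi_I^*\}.$$

The bounds (5.9), (5.11), (5.12) and the first bound in (5.13) hold for every partition, so they may be averaged. Only the contribution of $\chi_I''$ to (5.10) needs a new estimate.

Two given arcs at level $j$ share a block with probability at most $l2^{-j}$. A nonsingular arc therefore has $E_\pi\chi_I''\le\min(1,\tau l2^{-j})$. It follows that

$$\sum_I(E_\pi\chi_I'')^2\le\tau R+\sum_j2^j\min(1,\tau l2^{-j})^2\le\tau R+4\tau l\le C\tau\log n.$$

This replaces $\tau lR$ in (5.13). Since $l=l_n$ gives $\lambda<2$, and $E_U\Gamma\le C\tau t$ by Lemma 5.4, the theorem follows. ∎
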